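\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ssd}{\succcurlyeq_{\rm ssd}}
\newcommand{\single}{\succcurlyeq_{\rm sc}}

\title{Single Crossing of Dirichlet, Beta and Gaussian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior distribution of the mean of categorical outcomes in $[0,1]$ under a Dirichlet prior.
Osband and Van Roy showed that it is second order dominant for a Beta posterior, which in turn crosses a Gaussian posterior only once.
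We ask whether the Dirichlet posterior has this single crossing property itself, and we prove that it does.
For arbitrary Dirichlet parameters with sum $n$, its distribution function crosses that of \emph{every} ${\rm Beta}(a,b)$ with $a+b\le n$ at most once.
It crosses the Gaussian with the same mean exactly once at the original precision $n\ge2$, and at every precision up to $4(n-8)$; this can fail at precision $4n$.
It also follows that the unique crossing conjecture of Diaconis and Perlman, which is false for shapes below one, holds for every shape when the majorizing vector takes two values.
\end{abstract}

\section{Introduction}

Fix outcomes $v\in[0,1]^S$, not all equal, and draw their probabilities $P$ from a Dirichlet distribution with parameters $\alpha\in\Real_{++}^S$.
Throughout we write
\begin{equation}\label{eq:setup}
X=P^\top v,\qquad n=\sum_{j=1}^S\alpha_j,\qquad \mu=\Exp[X]=\frac{\alpha^\top v}{n}.
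\end{equation}
Observing an outcome adds one to its parameter, so $X$ describes beliefs about the mean outcome at any stage of learning.
Two simpler models of these beliefs are $\tilde X\sim{\rm Beta}(n\mu,n(1-\mu))$ and $Y\sim N(\mu,1/n)$.
For $n\ge2$, \citet{ovr} prove that
\begin{equation}\label{eq:chain}
X\ssd\tilde X\single Y,
\end{equation}
where $\ssd$ is second order stochastic dominance and $\single$ is the stronger single crossing dominance.
Their conclusion $X\ssd Y$ is used in the analysis of randomized value functions \citep{rlsvi}.

The two links in \eqref{eq:chain} have different strengths, and the conclusion inherits the weaker one.
Do $X\single\tilde X$ and $X\single Y$ hold?
The distinction matters for credible bounds.
Under single crossing, a Gaussian quantile that exceeds the Dirichlet quantile at one level stays above it at every higher level.
Second order dominance gives no such guarantee.

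We answer both questions affirmatively, and the answers come from one extremal property.
Among all Dirichlet means on $[0,1]$ with total mass $n$ and a given value of $\Prob(X\le x)$, a Beta distribution has the smallest density at $x$.
This needs no lower bound on any $\alpha_j$, so it covers outcomes that have never been observed.

Other comparisons for $X$ concern its moment generating function \citep{marchal} or its tails \citep{belomestny,perrault}.
A Gaussian bound on the moment generating function implies a second order comparison \citep{zhang}, but none of these results counts crossings.
The closest work on crossings concerns weighted sums of i.i.d.\ Gamma variables.
\citet{dp} conjectured that two such sums cross once when one weight vector majorizes the other.
\citet{yu} proved this for shapes at least one and disproved it for every smaller shape.
Our theorem applies to all shapes and does not require majorization or equal means.

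\section{Single crossing}

We write $F_X$ and $f_X$ for the distribution function and density of a random variable $X$.

\begin{definition}[Cutting and single crossing dominance]
We say that $X$ \emph{cuts} $Y$ if there are no $s<t$ with $F_X(s)>F_Y(s)$ and $F_X(t)<F_Y(t)$.
Equivalently, there is a crossing point $c\in[-\infty,\infty]$ with $F_X\le F_Y$ on $(-\infty,c)$ and $F_X\ge F_Y$ on $(c,\infty)$.
If also $\Exp[X]\ge\Exp[Y]$, we write $X\single Y$.
\end{definition}

We allow equality on both sides of $c$, since two variables on $[0,1]$ have equal distribution functions outside that interval.
Our Gaussian comparison will be strict.
Recall that $X\single Y$ implies $X\ssd Y$, that is, $\Exp[u(X)]\ge\Exp[u(Y)]$ for all concave nondecreasing $u$ \citep[Proposition 2]{ovr}.

\begin{proposition}[Stability of cutting]\label{prop:stable}
The relation ``$X$ cuts $Y$'' is preserved by limits in distribution.
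If $X,Y\ge0$, it is also preserved by multiplying both by an independent $T\sim{\rm Gamma}(n,1)$.
\end{proposition}

\begin{proof}
By right continuity, a violating pair $s<t$ can be moved to continuity points of both limit laws.
This gives the first claim.
For the second we follow \citet{dp}.
For $z>0$,
\[
F_{TX}(z)-F_{TY}(z)=\frac{z^n}{\Gamma(n)}\int_0^\infty\{F_X(y)-F_Y(y)\}\,y^{-n-1}e^{-z/y}\,dy.
\]
If $c\notin(0,\infty)$, the integral has one sign.
Otherwise $e^{z/c}$ times the integral is nondecreasing in $z$.
\end{proof}

\begin{example}[Dirichlet means can cross repeatedly]\label{ex:yu}
Let $0<\kappa<1$ and let $\gamma_1,\gamma_2,\gamma_3$ be i.i.d.\ ${\rm Gamma}(\kappa,1)$.
\citet[Theorem 2]{yu} finds positive vectors $\theta$ and $\eta$, with $\theta$ majorizing $\eta$, for which the distribution functions of $\gamma^\top\eta$ and $\gamma^\top\theta$ cross at least three times.
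Write $\gamma=TP$, with $T=\sum_j\gamma_j$ independent of $P\sim{\rm Dirichlet}(\kappa,\kappa,\kappa)$.
Then $P^\top\eta\ssd P^\top\theta$ by exchangeability and Jensen's inequality.
By Proposition \ref{prop:stable}, however, $P^\top\eta$ does not cut $P^\top\theta$.
\end{example}

So the first link of \eqref{eq:chain} cannot be strengthened by a principle valid for all pairs of Dirichlet means.
We will use the following feature of the Beta family.

\begin{definition}[Beta profile]
Let $I_{a,b}$ and $\beta_{a,b}$ be the distribution function and density of ${\rm Beta}(a,b)$.
For $m>0$ and $x,u\in(0,1)$, let $a=A_m(x,u)$ solve $I_{a,m-a}(x)=u$, and set
\[
J_m(x,u)=\beta_{a,m-a}(x).
\]
\end{definition}

As $a$ runs from $0$ to $m$, the value $I_{a,m-a}(x)$ runs from $1$ to $0$.
Its derivative is the covariance of $\mathbf 1\{B\le x\}$ and $\log\frac{B}{1-B}$ for $B\sim{\rm Beta}(a,m-a)$, which is negative.
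Hence $A_m$ and $J_m$ are well defined and smooth.

\section{Dirichlet single crossing dominance}

We prove the next two theorems in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\begin{theorem}[Beta vs Dirichlet single crossing]\label{thm:beta}
Let $X$ be as in \eqref{eq:setup}, with any $\alpha\in\Real_{++}^S$.
\begin{enumerate}
\item At every $x\notin\{v_1,\dots,v_S\}$ with $0<F_X(x)<1$,
\begin{equation}\label{eq:profile}
f_X(x)\ge J_n(x,F_X(x)).
\end{equation}
\item $X$ cuts ${\rm Beta}(a,b)$ for all $a,b>0$ with $a+b\le n$.
\item $X\single\tilde X$ for $\tilde X\sim{\rm Beta}(n\mu,n(1-\mu))$, with a crossing point within $2/n$ of $\mu$.
\end{enumerate}
\end{theorem}

Outcomes in $\{0,1\}$ give equality in \eqref{eq:profile}, so the bound is attained at every point and every level.
The condition $a+b\le n$ is also exact.
If $a+b>n$, the Beta distribution with the same mean and total mass $n$ has larger variance than ${\rm Beta}(a,b)$, so it cannot cut it.
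By rounding outcomes and using Proposition \ref{prop:stable}, part 2 extends to the mean of any Dirichlet process on $[0,1]$ with total mass $n$.

\begin{theorem}[Gaussian vs Dirichlet single crossing]\label{thm:gauss}
Let $X$ be as in \eqref{eq:setup} and let $Y\sim N(\nu,\sigma^2)$.
Suppose that either
\begin{enumerate}
\item[(a)] $n\ge2$, $\nu\in[0,1]$ and $\sigma^{-2}\le3\max\{1,n-2\}$, or
\item[(b)] $\nu=\mu$ and $\sigma^{-2}\le4(n-8)$.
\end{enumerate}
Then $F_X-F_Y$ has exactly one zero, and it is negative before this zero and positive after it.
Conversely, if $\sigma^{-2}\ge4n$, the Dirichlet mean ${\rm Beta}(n/2,n/2)$ does not cut $N(1/2,\sigma^2)$.
\end{theorem}

Since $n\le3\max\{1,n-2\}$, case (a) contains the theorem of \citet{ovr}.
Case (b) and the converse locate the best precision to within eight observations; we do not determine it exactly.
For sequential learning, they identify $1/4$ as the critical noise variance.

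\begin{corollary}[Posterior single crossing]\label{cor:post}
Take a Dirichlet prior with total mass $n_0$ and mean outcome $\mu_0$.
Take a Gaussian model with prior $N(\mu_0,s^2/n_0)$ and noise variance $s^2$.
Update both on the same $k$ observations, let $n=n_0+k$, and let $X$ and $Y$ follow the two posteriors for the mean outcome.
Then $X\single Y$ for every dataset if
\[
s^2=1\ \text{ and }\ n\ge2,\qquad\text{or}\qquad s^2>\tfrac14\ \text{ and }\ n\ge\frac{32s^2}{4s^2-1}.
\]
If $s^2\le1/4$, the conclusion fails for some prior and arbitrarily large datasets.
\end{corollary}

\begin{proof}
By conjugacy, $X$ has the form \eqref{eq:setup} and $Y\sim N(\mu,s^2/n)$, so Theorem \ref{thm:gauss} applies.
For the last claim, take a symmetric prior on $\{0,1\}$ and equally many zeros and ones.
\end{proof}

\begin{corollary}[Unique crossing for all shapes]\label{cor:gamma}
Let $\gamma_j\sim{\rm Gamma}(\alpha_j,1)$ be independent, with any $\alpha_j>0$.
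\begin{enumerate}
\item Let $0\le c<d$, let $\theta\in\{c,d\}^S$ take both values, and let $\eta\in[c,d]^S$.
Then $\gamma^\top\eta$ cuts $\gamma^\top\theta$.
In particular this holds whenever $\theta$ majorizes $\eta$.
\item For $v\in[0,1]^S$ and any $a>0$, the sum $\gamma^\top v$ cuts ${\rm Gamma}(a,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Rescale $[c,d]$ to $[0,1]$.
Then $P^\top\theta$ is Beta with total mass $n$, so $P^\top\eta$ cuts it (trivially if $\eta$ is constant).
Undo the rescaling and multiply by $T=\sum_j\gamma_j$ to get part 1.
For part 2, add an outcome $0$ and let its parameter tend to infinity.
Then $nX\to\gamma^\top v$ and $n\,{\rm Beta}(a,n-a)\to{\rm Gamma}(a,1)$ in distribution.
Both steps are covered by Proposition \ref{prop:stable}.
\end{proof}

Example \ref{ex:yu} shows that the majorization statement fails if $\theta$ may take three values.
With shapes $1/2$, part 2 says that a quadratic form in standard Gaussians with eigenvalues in $[0,1]$ crosses each chi-square distribution at most once.

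\section{Proof of Theorem \ref{thm:beta}}\label{sec:proof1}

\citet{ovr} obtain single crossing by counting intersections of densities.
That method is not available here, because $f_X$ can be unbounded near every outcome.
We instead fix $x$ and $F_X(x)$ and minimize $f_X(x)$ over the Dirichlet parameters.
A count of sign changes shows that a minimizer charges at most three outcomes, two of them adjacent.
Refining the set of outcomes merges these two, and the remaining comparison is explicit.

The use of unimodality to reduce extremal Gamma sums to a few distinct weights is due to \citet{sb}.
Our objective is a density under a constraint, so we need the further count in Lemma \ref{lem:signs}.

We use two published results.
First, self-decomposable distributions are unimodal \citep{yamazato}; these include all real linear combinations of independent Gamma variables.
Second, integration against a totally positive kernel does not increase the number of strict sign changes \citep[Chapter 5]{karlin}.

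\subsection{Varying the parameters}

In this subsection we allow $\alpha_j=0$, provided that $n>0$.
Fix $x\notin\{v_1,\dots,v_S\}$ and put
\[
w_j=v_j-x,\qquad Z=\sum_jw_j\gamma_j,\qquad M(t)=\Exp[e^{tZ}]=\prod_j(1-tw_j)^{-\alpha_j},
\]
with independent $\gamma_j\sim{\rm Gamma}(\alpha_j,1)$.
Then $Z=T(X-x)$, where $T=\sum_j\gamma_j$ is independent of $X$.
We abbreviate $F=F_X(x)=\Prob(Z\le0)$ and $f=f_X(x)$.

Let $p$ be the density of $Z$ and let $\xi$ be an independent standard exponential variable.
For $w\ne0$, the density of $Z+w\xi$ at zero is
\begin{equation}\label{eq:q}
q(w)=\Exp[p(-w\xi)]=\frac1{|w|}\,\Exp\big[e^{Z/w};\,Z/w<0\big].
\end{equation}
Set $Q(w)=\int_0^wq(y)\,dy$.

We have $M(\ii s)=O(|s|^{-n})$ and $M'(\ii s)=O(|s|^{-n-1})$.
When $n>1$, Fourier inversion therefore shows that $p$ is continuous and $zp(z)$ is continuously differentiable.
As $p$ is also unimodal, it is then absolutely continuous with $p'\in L^1$.

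\begin{lemma}[First variation]\label{lem:var}
The quantity $F$ is smooth in $(\alpha,v,x)$ on this parameter set, and
\[
f=\sum_j\alpha_jq(w_j),\qquad\frac{\partial F}{\partial\alpha_j}=-Q(w_j),\qquad\frac{\partial f}{\partial\alpha_j}=H(w_j),
\]
where $H$ is a function on $\Real\setminus\{0\}$ with
\begin{equation}\label{eq:H}
H'(w)=\frac{(n-1)q(w)-f}{w}.
\end{equation}
If $n>1$, then $q$ and $H$ extend continuously to $0$, and
\begin{equation}\label{eq:H2}
f=(n-1)p(0),\qquad H'(w)=-(n-1)\Exp[p'(-w\xi)].
\end{equation}
\end{lemma}

\begin{proof}
The inversion formula for distribution functions gives
\[
F=\frac12-\frac1\pi\int_0^\infty\frac{{\rm Im}\,M(\ii s)}{s}\,ds.
\]
Each partial derivative of $M(\ii s)$ in $(\alpha,w)$ is $O(s^{-n})$ times a power of $\log s$ at infinity, and its imaginary part is $O(s)$ at zero.
These bounds are locally uniform, so we may differentiate under the integral any number of times.

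Write $\langle g\rangle=\frac1{2\pi}\int_\Real g(\ii s)M(\ii s)\,ds$, and let
\[
\phi_w(t)=\frac1{1-tw},\qquad R=\sum_j\alpha_j\phi_{w_j}.
\]
Then $q(w)=\langle\phi_w\rangle$.
Since
\[
\frac{\partial M}{\partial w_j}=\alpha_jt\phi_{w_j}M,\qquad
\frac{\partial M}{\partial\alpha_j}=M\log\phi_{w_j}=M\int_0^{w_j}t\phi_w\,dw,
\]
we get $f=\langle R\rangle$ and $\partial F/\partial\alpha_j=-Q(w_j)$.
Differentiating $\langle R\rangle$ in $\alpha_j$ gives $H(w_j)$, where $H(w)=\langle\phi_w+R\log\phi_w\rangle$.

Next, $RM=nM+tM'$ and $(t\phi_w)'=\phi_w^2$.
Integration by parts gives $\langle\phi_wR\rangle=\langle n\phi_w-\phi_w^2\rangle$.
Using $wt\phi_w=\phi_w-1$, we find
\[
wH'(w)=\langle(\phi_w-1)(\phi_w+R)\rangle=(n-1)q(w)-f.
\]
If $n>1$, then $M(\ii s)$ is integrable, and continuity at $0$ follows by dominated convergence.
Integration by parts now also gives $\langle R\rangle=(n-1)\langle1\rangle=(n-1)p(0)$.
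Finally, $p(0)-q(w)=w\Exp[p'(-w\xi)]$, which turns \eqref{eq:H} into \eqref{eq:H2}.
\end{proof}

\subsection{Counting sign changes}

The density $p$ need not be log-concave, so $p'-\lambda p$ can change sign more than once.
We show that it never changes sign more than twice.
The proof combines the inversion of \citet{cr} with the Rolle argument used for splines by \citet{cs}.
For sign changes of the pure derivatives of such densities, see \citet{kwasnicki}.

\begin{lemma}[Two sign changes]\label{lem:signs}
For $n>1$ and any $\lambda\in\Real$, the function $p'-\lambda p$ changes sign at most twice on $\Real\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $N>n+3$ be an integer.
Place mass $\alpha_j$ at $Nw_j$ and mass $N-n$ at $0$.
Split these masses into pieces $\kappa_l\in(0,1)$, and move the pieces by at most $1/N$ to distinct points $y_l$.
Let $W_N$ be the Dirichlet mean with parameters $\kappa_l$ and outcomes $y_l$.
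It can be coupled to lie within $1/N$ of $NZ/T_N$, where $T_N\sim{\rm Gamma}(N,1)$.
Hence $W_N\to Z$ in distribution.

Multiply $W_N$ by an independent ${\rm Gamma}(N,1)$ variable and compute the moment generating function in two ways.
For large real $\zeta$ this gives
\[
\Exp[(\zeta-W_N)^{-N}]=\prod_l(\zeta-y_l)^{-\kappa_l}.
\]
Because $N$ is an integer, the product is analytic off $[\min y_l,\max y_l]$.
It vanishes at infinity and its singularities are integrable.
By Cauchy's formula it equals $\int g(z)(\zeta-z)^{-1}dz$, where
\[
g(z)=\frac1\pi\sin\Big(\pi\sum_{l:\,y_l>z}\kappa_l\Big)\prod_l|z-y_l|^{-\kappa_l}.
\]
Let $\rho$ be the density of $W_N$.
Compactly supported distributions are determined by their Cauchy transforms, so
\[
\rho^{(N-1)}=(-1)^{N-1}(N-1)!\,g.
\]
The sum inside the sine decreases from $N$ to $0$.
Thus $\rho^{(N-1)}$ is integrable and changes sign at most $N-1$ times.

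Now define
\[
h_N(z)=\Big(1+\frac{\lambda z}N\Big)\rho'(z)-\frac{N-2}N\lambda\rho(z).
\]
Leibniz's rule gives $h_N^{(N-2)}=(1+\lambda z/N)\rho^{(N-1)}$, which changes sign at most $N$ times.
Differentiating a nonzero, compactly supported, absolutely continuous function adds at least one sign change.
So $h_N$ changes sign at most $N-(N-2)=2$ times.

As $N\to\infty$, we have $h_N\to p'-\lambda p$ in the sense of distributions.
If the limit had three sign changes, its integrals against four nonnegative test functions with ordered supports would alternate strictly in sign.
The same would hold for $h_N$ with $N$ large, which is impossible.
\end{proof}

\subsection{Reduction to three outcomes}

\begin{lemma}[Support of a minimizer]\label{lem:support}
Fix $0=v_1<\dots<v_S=1$, a point $x\in(0,1)$ outside this grid, $u\in(0,1)$ and $n>0$.
Suppose that $\alpha$ minimizes $f$ subject to $\alpha\ge0$, $\sum_j\alpha_j=n$ and $F=u$.
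Then the support of $\alpha$ is contained in two adjacent grid points together with one of the endpoints $0,1$.
\end{lemma}

\begin{proof}
Since $0<u<1$, the support meets both sides of $x$.
Hence $q>0$ and $Q$ is strictly increasing.
The gradients of the two equality constraints, restricted to the support, are therefore linearly independent.
By the Karush--Kuhn--Tucker conditions there is a $\lambda\in\Real$ such that, with
\[
L=H+\lambda Q,
\]
every index in the support minimizes $j\mapsto L(w_j)$.

\emph{Case $n\le1$.}
By \eqref{eq:H}, we have $L'=(\lambda-r)q$, where
\[
r(w)=\frac{f}{wq(w)}+\frac{1-n}{w}.
\]
By \eqref{eq:q}, the function $wq(w)$ has the sign of $w$ and is strictly increasing on each half-line.
So $r$ has the sign of $w$ and is strictly decreasing on each half-line.
Suppose that $\lambda\le0$.
On $w>0$ the function $L$ is strictly decreasing, so only the last grid point can be a minimizer there.
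On $w<0$ it strictly decreases and then strictly increases, where either piece may be empty.
Its grid minimizers there lie in two adjacent points.
The case $\lambda\ge0$ is symmetric.

\emph{Case $n>1$.}
Now $L$ is continuous on $\Real$.
With $h=\lambda p-(n-1)p'$, equation \eqref{eq:H2} gives
\[
L'(w)=\int K(w,y)h(-y)\,dy,\qquad K(w,y)=\frac{e^{-y/w}}{|w|}\,\mathbf 1\{y/w>0\}.
\]
The kernel $K$ is totally positive on each of the quadrants $\{w,y>0\}$ and $\{w,y<0\}$, because $-1/w$ increases on each half-line.
It vanishes elsewhere.
Every minor of $K$ is therefore zero or a product of minors from these quadrants, so $K$ is totally positive on $(\Real\setminus\{0\})^2$.
By Lemma \ref{lem:signs}, $L'$ changes sign at most twice.

We check that $L'$ cannot vanish on a whole half-line, say $w>0$.
If it did, uniqueness of Laplace transforms would give $h=0$ on $z<0$.
Then $p(z)=p(0)e^{cz}$ there, with $c=\lambda/(n-1)>0$.
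The only singularity of $M$ in the left half-plane would be a simple pole at $-c$.
So $Z$ would have a single negative term, with weight $-1/c$ and shape one, and $h/\lambda=p-p'/c$ would be the density of the sum of the positive terms.
This gives $L'>0$ on $w<0$, and hence $L(w)<L(w')$ whenever $w<0<w'$.
That is impossible, since the support meets both sides of $x$.

As $L'$ is analytic on each half-line, $\Real$ splits into at most three consecutive intervals on which $L$ is strictly monotone.
For the pattern down, up, down, the grid minimizers lie among two adjacent points and the last point.
For the pattern up, down, up, they lie among two adjacent points and the first point.
Shorter patterns are special cases of these.
\end{proof}

\subsection{Beta vs Dirichlet}

\begin{lemma}[Two outcomes]\label{lem:two}
Let $0\le c<x<1$ and $X'=c+(1-c)B'$ with $B'\sim{\rm Beta}(a',n-a')$.
Then $f_{X'}(x)\ge J_n(x,F_{X'}(x))$.
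Moreover, $J_n\ge J_m$ for $0<m\le n$.
\end{lemma}

\begin{proof}
If two distribution functions take the same value in $(0,1)$ at $x$, the ratio of their densities is at least one somewhere on each side of $x$.
If this ratio is unimodal, it is therefore at least one at $x$.

Let $a=A_n(x,F_{X'}(x))$.
If $c=0$, then $a=a'$ and there is nothing to prove.
If $c>0$, then $F_{X'}(x)<I_{a',n-a'}(x)$, so $a>a'$.
On $(c,1)$ the ratio $f_{X'}/\beta_{a,n-a}$ is proportional to
\[
(y-c)^{a'-1}y^{1-a}(1-y)^{a-a'}.
\]
The exponents sum to zero, so the logarithmic derivative multiplied by $y(y-c)(1-y)$ is affine in $y$.
This affine function is negative at $y=1$.
The ratio is thus unimodal, which proves the first claim.

For the second, the ratio of Beta densities with total masses $n>m$ is proportional to $y^e(1-y)^{n-m-e}$ for some real $e$.
Its derivative has the sign of $e-(n-m)y$, so it is unimodal too.
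\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}, parts 1 and 2]
Fix $x$ and let $u=F_X(x)$.
Take grids in $[0,1]$ with mesh tending to zero that avoid $x$ and contain $0$, $1$ and all the $v_j$.
On the $k$th grid, the problem in Lemma \ref{lem:support} has a compact feasible set containing the parameters of $X$.
Choose a minimizer, and denote its associated quantities by $Z_k,X_k,p_k,q_k,f_k$.
Then $\Prob(Z_k\le0)=u$ and $f_k\le f_X(x)$.

Pass to a subsequence on which the endpoint $e\in\{0,1\}$ is fixed, the two adjacent points converge to some $c$, and the three masses converge.
Then $Z_k$ converges in distribution to
\[
Z_\infty=(c-x)\gamma+(e-x)\gamma',
\]
where $\gamma,\gamma'$ are independent Gamma variables whose shapes are nonnegative and sum to $n$.

We claim that $Z_\infty$ is not identically zero.
Suppose that it is, so that $c=x$ and the mass at $e$ tends to zero.
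Fix $\delta>0$ and let $u_*=\min\{u,1-u\}$.
If $n>1$, unimodality gives $p_k\le p_k(0)$ on one of the two half-lines.
With \eqref{eq:H2}, this yields
\[
\liminf f_k\ge(n-1)u_*/\delta.
\]
If $n\le1$, integrating out $T$ in \eqref{eq:q} gives
\[
q_k(w)=\Exp\big[|w|^{n-1}(|w|+|X_k-x|)^{-n};\,(X_k-x)/w<0\big].
\]
This decreases in $|w|$ on each half-line.
By \eqref{eq:q}, we also have $\delta q_k(\delta)\to u$ and $\delta q_k(-\delta)\to1-u$.
The formula for $f$ in Lemma \ref{lem:var} now yields
\[
\liminf f_k\ge nu_*/\delta.
\]
In both cases a small $\delta$ contradicts $f_k\le f_X(x)$, which proves the claim.

It follows that $Z_\infty$ has no atoms, so $\Prob(Z_\infty\le0)=u$.
Hence both shapes are positive, and $c$ and $e$ lie strictly on opposite sides of $x$.
After reflecting $[0,1]$ if necessary, we may assume $e=1$.
The limiting Dirichlet mean $X'$ is then as in Lemma \ref{lem:two}.
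By that lemma and the continuity in Lemma \ref{lem:var},
\[
f_X(x)\ge\lim f_k=f_{X'}(x)\ge J_n(x,u).
\]
This proves part 1.

For part 2, let $m=a+b\le n$ and define $a(x)=A_m(x,F_X(x))$ on $(\min v_j,\max v_j)$.
This function is continuous, and away from the outcomes it satisfies
\[
a'(x)\,\frac{\partial I_{r,m-r}(x)}{\partial r}\bigg|_{r=a(x)}=f_X(x)-J_m(x,F_X(x))\ge0.
\]
So $a(x)$ is nonincreasing.
On this interval $F_X(x)-I_{a,b}(x)$ has the sign of $a-a(x)$.
To its left $F_X=0$, and to its right $F_X=1$.
Thus $X$ cuts ${\rm Beta}(a,b)$.
\end{proof}

\subsection{Locating the crossing}

Part 3 follows from part 2 and the next lemma, applied to both $X$ and $1-X$.
We locate the crossing by bounding modes, in the spirit of \citet{bock}.

\begin{lemma}[Ordering away from the mean]\label{lem:locate}
If $x\ge\mu+2/n$, then $F_X(x)\ge F_{\tilde X}(x)$.
\end{lemma}

\begin{proof}
We may assume that $x<1$, so that $n>2$.
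By continuity we may also assume that $x$ is not an outcome.

We first show that, for any Gamma sum $Z$ with nonzero weights and total shape greater than one, a mode $z_0$ satisfies
\begin{equation}\label{eq:mode}
z_0\le\Exp[Z]-\min_jw_j.
\end{equation}
Let $p_j$ be the density of $Z+w_j\xi$.
Comparing transforms gives $w_jp_j'=p-p_j$ and
\[
zp(z)=\sum_j\alpha_jw_jp_j(z),\qquad\text{hence}\qquad(zp)'=\sum_j\alpha_j(p-p_j).
\]
At the mode, $(zp)'(z_0)=p(z_0)$, whether or not $z_0=0$.
Also $p_j(z_0)\le p(z_0)$.
So the numbers $\pi_j=\alpha_j\{1-p_j(z_0)/p(z_0)\}$ are nonnegative and sum to one.
They satisfy $\sum_j\pi_jw_j=\Exp[Z]-z_0$, which proves \eqref{eq:mode}.

Now take a nonzero $w\in[-x,1-x]$ and let $\hat p$ be the density of $Z+w(\xi+\xi')$, with $\xi'$ another independent exponential variable.
By \eqref{eq:mode}, its mode is at most $n(\mu-x)+2(1-x)+x<0$.
Therefore
\[
q'(w)=\langle t\phi_w^2\rangle=-\hat p'(0)\ge0.
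\]
Since $q$ is continuous at zero, $Q$ is convex on $[-x,1-x]$.
This holds for all parameters with total mass $n$ and mean $\mu$.

Add $0$ and $1$ to the outcomes and interpolate linearly from the parameters of $X$ to those of $\tilde X$.
The total mass and the mean stay fixed.
By Lemma \ref{lem:var}, with $Q$ computed at the current parameters, the derivative of $F$ along this path is
\[
-\sum_j\alpha_j\big\{v_jQ(1-x)+(1-v_j)Q(-x)-Q(v_j-x)\big\}\le0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{sec:proof2}

The continuous function $F_X-F_Y$ is negative up to $\min v_j$ and positive from $\max v_j$ on.
Let $x$ be any zero.
It suffices to find $m\le n$ with
\begin{equation}\label{eq:goal}
J_m(x,F_X(x))>f_Y(x).
\end{equation}
Indeed, this inequality persists near $x$.
By Theorem \ref{thm:beta} and Lemma \ref{lem:two}, $F_X-F_Y$ is then strictly increasing near each of its zeros, so it has only one.

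Let $\tau=\sigma^{-2}$, $a=A_m(x,F_X(x))$ and $D=\log(\beta_{a,m-a}/f_Y)$ on $(0,1)$.
Then
\begin{equation}\label{eq:cubic}
y(1-y)D'(y)=C(y):=a-1-(m-2)y+\tau(y-\nu)y(1-y).
\end{equation}
This Beta distribution and $Y$ give the same probability to each side of $x$, while $Y$ has mass beyond both ends of $[0,1]$.
So $D$ is positive somewhere in $(0,x)$ and somewhere in $(x,1)$.
If \eqref{eq:goal} fails, then $D(x)\le0$, and both of the following hold:
\begin{enumerate}
\item[(i)] there are $y_1<x<y_2$ in $(0,1)$ with $C(y_1)<0<C(y_2)$;
\item[(ii)] there is $y\in(0,1)$ with $C(y)=0$ and $D(y)\le0$.
\end{enumerate}
We rule this out in three regions.
The first two cover case (a), and the third is case (b).

\subsection{Region $\tau\le3(n-2)$}

Take $m=n$.
The derivative of $(y-\nu)y(1-y)$ is at most $(1-\nu+\nu^2)/3\le1/3$.
Hence $C$ is nonincreasing, which contradicts (i).

\subsection{Region $\tau\le3$ and $n\ge2$}

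Take $m=2$ and let $y$ be as in (ii).
Put $c=a-1$, $d=\nu-y$ and $s=\log\frac y{1-y}$.
Then $c=\tau d\,y(1-y)$ by \eqref{eq:cubic}, and
\[
D(y)=\log\frac{\sin\pi c}{\pi c}+cs+\frac{\tau d^2}2+\frac12\log\frac{2\pi}\tau,
\]
where the first term is zero if $c=0$.
Since $|d|\le\max\{y,1-y\}$, we have $|c|\le4\tau/27<1/2$.
The product formula for the sine shows that $-c^{-2}\log\frac{\sin\pi c}{\pi c}$ increases with $|c|$.
Its value at $1/2$ is $4\log(\pi/2)<11/6$.
As $c^2\le3\tau d^2/16$, the first term of $D(y)$ is at least $-11\tau d^2/32$.
Also
\[
|cs|=\frac{\tau|d||s|}{2+2\cosh s}\le\frac{\tau|d||s|}{4+s^2}\le\frac{\tau|d|}4.
\]
Together these bounds give
\[
D(y)\ge\tau\Big(\frac{5d^2}{32}-\frac{|d|}4\Big)+\frac12\log\frac{2\pi}3\ge-\frac3{10}+\frac12\log2>0,
\]
which contradicts (ii).

\subsection{Region $\tau\le4(n-8)$ and $\nu=\mu$}

Take $m=n$.
By reflection we may assume that $\delta:=1-2\mu\ge0$.
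Write $\tau=4(n-2)(1-\epsilon)$, so that $6/(n-2)\le\epsilon<1$.
Then $C=(n-2)(k-g)$, where
\[
k=\frac{a-1}{n-2}-\mu,\qquad g(y)=(y-\mu)\big\{\epsilon+(1-\epsilon)(1-2y)^2\big\}.
\]
By (i), we have $g(y_1)>k>g(y_2)$.
So the derivative
\[
g'(y)=\epsilon+(1-\epsilon)(1-2y)(1+4\mu-6y)
\]
is negative somewhere in $(y_1,y_2)$.
The set where it is negative is an interval $(y_-,y_+)\subset(\mu,1/2)$ with center $\mu+\delta/3$.
Thus $y_1<y_+$ and $y_2>y_-$.
Evaluating $g'$ at the center gives $(1-\epsilon)\delta^2>3\epsilon$.

The minimum of $g$ on $[y_-,\infty)$ is at $y_+$, so
\begin{equation}\label{eq:gap}
g(y_1)>k>g(y_2)\ge g(y_+)\ge\epsilon\delta/3>0.
\end{equation}
In particular $\mu<y_1<1/2$, and hence
\[
g(y_1)\le(y_1-\mu)\{\epsilon+(1-\epsilon)\delta^2\}\le(y_1-\mu)\delta.
\]
The last step uses $\delta-\epsilon-(1-\epsilon)\delta^2=(1-\delta)\{(1-\epsilon)\delta-\epsilon\}\ge0$.
With \eqref{eq:gap}, we obtain
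\[
x-\mu>y_1-\mu>\epsilon/3>2/n.
\]
Lemma \ref{lem:locate} therefore gives $F_X(x)\ge F_{\tilde X}(x)$.
But $k>0$ means that $a>1+(n-2)\mu\ge n\mu$, so $F_X(x)=I_{a,n-a}(x)<F_{\tilde X}(x)$.
This contradiction completes case (b).

\subsection{Failure for $\tau\ge4n$}

Both ${\rm Beta}(n/2,n/2)$ and $N(1/2,1/\tau)$ have median $1/2$.
By the duplication formula and the strict log-convexity of the Gamma function,
\[
\beta_{n/2,n/2}(1/2)=\frac{2\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}<\sqrt{\frac{2n}\pi}\le\sqrt{\frac\tau{2\pi}}=f_Y(1/2).
\]
So $F_X-F_Y$ passes from positive to negative at $1/2$, and $X$ does not cut $Y$.
\qed

\end{document}
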